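\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{result}{Result}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xm}{\overline{x}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{EM Escapes One-Cluster Regions in Bernoulli Mixtures\\ of Two Components, but Not of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm that fits a mixture model can fail by sending mixing weights to zero. For mixtures of two Bernoullis, Zhang, Poupart and Trimponias showed that some one-cluster regions trap gradient descent (GD) but not expectation-maximization (EM), and that EM escapes almost surely when there are two features. They conjectured almost sure escape for all numbers of features and components. We prove this conjecture for two components and refute it for every larger number. With two components, any number of features and arbitrarily small separation, exact population EM converges to a point with positive weights from \emph{every} interior initialization. From almost every one, the limit orders the two means correctly in every feature, up to label swapping. We also find the exact exponential rate of escape, which gives the escape time up to an additive constant. With three or more components, we construct equally weighted, well separated mixtures on which EM, initialized at random near a one-cluster region, collapses to one cluster with probability exponentially close to one.
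\end{abstract}

\section{INTRODUCTION}

The EM algorithm \cite{dlr} is the standard method for maximum likelihood estimation in mixture models. The classical theory \cite{dlr,wu} shows that it never increases the loss and, under regularity conditions, approaches stationary points. It does not say which stationary points are reached, or whether all components survive.

For Gaussian mixtures much more is now known. EM converges globally for two balanced components \cite{xu,ten}, while bad local optima exist for three components with fixed weights \cite{jin}. Recently, Balanov and Bendory \cite{bb} proved global convergence on the real line for any number of components with free weights. Their proof counts the zeros of a function of one variable.

For Bernoulli mixture models (BMMs), also called latent class or naive Bayes models, the available guarantees need few features, special structure or a modified algorithm. Wytsma \cite{wytsma} gave conditions for global optimality with at most three features. Allman et al.\ \cite{allman} described the boundary of the two-class model and solved the likelihood problem for three features. Daskalakis, Tzamos and Zampetakis \cite{power} showed that EM can be slow and analyzed a bootstrapped initialization. Barbu, Wu and Wu \cite{barbu} analyzed a two-round variant for separated templates.

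The closest work is that of Zhang, Poupart and Trimponias \cite{zpt}, who introduced \emph{$k$-cluster regions}, where only $k$ of the $m$ weights are nonzero. For two Bernoullis they proved that there exist one-cluster regions that trap GD and that EM leaves exponentially fast \cite[Theorem 4.7]{zpt}. For $D=2$ features they proved that EM escapes almost surely \cite[Theorem 4.5]{zpt}. Both arguments study the EM update in the limit where the small weight vanishes. They conjectured that, for all $m$ and $D$, EM started at random near a $k$-cluster region almost surely converges to a point that uses all $m$ components \cite[Conjecture B.1]{zpt}. For $m=2$ and $D\ge3$ they handled special initializations only.

We show that the conjecture holds if and only if $m=2$, and we work with the exact EM iteration. The dividing line is the shape of one multi-affine function $Z$ on the cube, which a component of small weight climbs and whose value is the growth factor of that weight. With two true components, every constrained local maximum of $Z$ is larger than one. With three, $Z$ can have a local maximum smaller than one that attracts nearly the whole cube.

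Section \ref{sec:bg} sets up the notation and Section \ref{sec:main} summarizes the results. Section \ref{sec:two} treats two true components and Section \ref{sec:three} treats three or more. Section \ref{sec:end} concludes. The more technical proofs are in the appendices.

\section{BACKGROUND AND NOTATIONS}\label{sec:bg}

Let $D\ge2$. For $x\in\{0,1\}^D$ and $\mu\in[0,1]^D$, let $B(x|\mu)=\prod_i\mu_i^{x_i}(1-\mu_i)^{1-x_i}$. A BMM with parameter $\theta=(\pi_c,\mu_c)_{c=1}^m$ has distribution and loss
\[
p_\theta(x)=\sum_{c=1}^m\pi_cB(x|\mu_c),\qquad \ell(\theta)=-\E[\log p_\theta(x)].
\]
The expectation is over the true distribution $p^*$, which has full support. We write $\xm=\E[x]$ and $S_i=\xm_i(1-\xm_i)$. The best single component is $B(\cdot|\xm)$, with loss $\ell_1$, and the loss of $p^*$ itself is $\ell^*$. A parameter is \emph{interior} if all $\pi_c>0$ and all $\mu_c\in(0,1)^D$. It is \emph{centered} if $\sum_c\pi_c\mu_c=\xm$. The symbols $\succ$ and $\succeq$ are coordinatewise, and $\mu^{i\to a}$ is $\mu$ with its $i$th entry replaced by $a$. For $s,s'\in[0,1]$, $\KL(s'\|s)$ is the divergence between the corresponding Bernoulli laws.

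\subsection{EM algorithm}

Define
\begin{equation}\label{eq:Zf}
Z_\theta(\mu)=\E\left[\frac{B(x|\mu)}{p_\theta(x)}\right],\qquad
f_\theta(\mu)_i=\mu_i+\mu_i(1-\mu_i)\frac{\partial_iZ_\theta(\mu)}{Z_\theta(\mu)}.
\end{equation}
Up to an additive constant, $Z_\theta$ is Lindsay's gradient function \cite{lindsay}. The EM update $\theta\mapsto\theta'$ is
\begin{equation}\label{eq:em}
\pi_c'=\pi_cZ_\theta(\mu_c),\qquad \mu_c'=f_\theta(\mu_c),
\end{equation}
and $\theta^t$ denotes the $t$th iterate. Since $Z_\theta$ is affine in each coordinate,
\begin{equation}\label{eq:odds}
f_\theta(\mu)_i=\mu_i\frac{Z_\theta(\mu^{i\to1})}{Z_\theta(\mu)},\qquad
1-f_\theta(\mu)_i=(1-\mu_i)\frac{Z_\theta(\mu^{i\to0})}{Z_\theta(\mu)}.
\end{equation}
Interior parameters stay interior, and $\theta^t$ is centered for $t\ge1$. The usual Jensen argument for EM \cite{dlr} gives
\begin{equation}\label{eq:descent}
\ell(\theta)-\ell(\theta')\ \ge\ \sum_c\pi'_c\log\frac{\pi_c'}{\pi_c}+\sum_c\pi_c'\sum_i\KL(\mu_{ci}'\|\mu_{ci}).
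\end{equation}
Because the loss does not increase and $p^*$ has full support, $p_{\theta^t}(x)$ is bounded away from zero along any orbit. Hence the functions $Z_{\theta^t}$ are uniformly bounded above and away from zero on the cube, and have uniformly bounded derivatives.

\subsection{Gradient descent}

For $m=2$ and step size $\alpha$, the projected GD update studied in \cite{zpt} is
\begin{equation}\label{eq:gd}
\pi_1\leftarrow\pi_1+\tfrac{\alpha}{2}\big(Z_\theta(\mu_1)-Z_\theta(\mu_2)\big),\qquad
\mu_c\leftarrow\mu_c+\alpha\pi_c\nabla Z_\theta(\mu_c),
\end{equation}
with every coordinate clipped to $[0,1]$ and $\pi_2=1-\pi_1$.

\subsection{One-cluster regions}

A \emph{$k$-cluster point} has exactly $k$ nonzero weights. We say that an orbit \emph{collapses} if $\max_c\pi_c^t\to1$.

Let $Z$ and $f$ be the functions \eqref{eq:Zf} with $p_\theta$ replaced by $B(\cdot|\xm)$. Then $Z(\xm)=1$ and $\nabla Z(\xm)=0$. If $\theta$ is centered and $\pi_m=1-\eta$, then $\|\mu_m-\xm\|_\infty\le\eta$. So, as $\eta\to0$,
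\begin{equation}\label{eq:approx}
Z_\theta=Z+O(\eta),\qquad f_\theta=f+O(\eta),
\end{equation}
uniformly on the cube, and the same holds for first derivatives.

The map $f$ is the Baum--Eagon map of $Z$ \cite{be}, and
\begin{equation}\label{eq:be}
\log Z(f(\mu))-\log Z(\mu)\ \ge\ \sum_i\KL(f(\mu)_i\|\mu_i).
\end{equation}
To see this, apply Jensen's inequality to $B(x|f(\mu))/B(x|\mu)$ under the distribution proportional to $p^*(x)B(x|\mu)/B(x|\xm)$, whose mean is $f(\mu)$. Related multiplicative updates are known to avoid saddle points \cite{ppw}. For escape, however, what matters is whether the value of $Z$ that is reached exceeds one.

\subsection{Limits of EM}

\begin{definition}
A point $\mu\in[0,1]^D$ is a \emph{KKT point} of a multi-affine function $Y$ if $Y(\mu^{i\to a})\le Y(\mu)$ for all $i$ and $a\in\{0,1\}$. Equivalently, $\partial_iY(\mu)\ge0$ when $\mu_i>0$, and $\partial_iY(\mu)\le0$ when $\mu_i<1$.
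\end{definition}

\begin{lemma}\label{lem:kkt}
Suppose that along an orbit $\mu_c^0\in(0,1)^D$, $\mu_c^t\to\mu$ and $Z_{\theta^t}\to Y$. Then $\mu$ is a KKT point of $Y$.
\end{lemma}
\begin{proof}
If $\partial_iY(\mu)>0$, then by \eqref{eq:odds} the odds $\mu^t_{ci}/(1-\mu^t_{ci})$ eventually grow geometrically, so $\mu_i=1$. Likewise $\partial_iY(\mu)<0$ forces $\mu_i=0$.
\end{proof}

We also need two convergence criteria. They follow from the standard {\L}ojasiewicz method \cite{ama,abs}, and are proved in Appendix \ref{app:loj}.

\begin{lemma}\label{lem:conv}
(a) A sequence in $[0,1]^D$ with $\mu^{t+1}=f(\mu^t)+O(\gamma^{2t})$ for some $\gamma\in(0,1)$ converges.

(b) For $m=2$, an interior EM orbit converges if it has a limit point with $\pi_1\in(0,1)$.
\end{lemma}

\section{MAIN CONTRIBUTIONS}\label{sec:main}

The first two results concern a true mixture of two Bernoullis whose means differ in every feature, by arbitrarily small amounts. This is the hypothesis of \cite[Theorem 4.7]{zpt}.

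\begin{result}
For $m=2$ and every $D\ge2$, EM converges to a two-cluster point from every interior initialization. For each initial $(\pi_1,\mu_2)$ and almost every initial $\mu_1$, the limiting difference $\mu_1-\mu_2$ has the sign pattern of $\pm(\mu_1^*-\mu_2^*)$.
\end{result}

This is Theorem \ref{thm:main}, and it proves the conjecture for $m=2$. The initialization need not be near a one-cluster region. Collapse is also impossible when more than two components are fitted (Theorem \ref{thm:nocollapse}) and, with high probability, on large finite samples (Corollary \ref{cor:sample}).

\begin{result}
From $\pi_1=\epsilon$, $\mu_2=\xm$ and almost every $\mu_1$, EM reaches a constant weight and a constant improvement on $\ell_1$ after
\[
\frac{\log(1/\epsilon)}{\log\big(p^*(v)/B(v|\xm)\big)}+O(1)
\]
steps, where $v$ is one of two explicit opposite vertices of the cube.
\end{result}

This is Theorem \ref{thm:rate}. Where \cite{zpt} finds some regions that trap GD but not EM, it shows that EM escapes exponentially fast from the whole trapping region of GD, up to a null set. That region can fill nearly all of the cube (Proposition \ref{prop:gd}).

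\begin{result}
For every $m\ge3$ there are equally weighted, well separated mixtures of $m$ Bernoullis on which EM, initialized at random near a one-cluster region, collapses with probability $1-e^{-\Omega(D)}$. The limiting loss exceeds the optimum by $\Omega(D)$.
\end{result}

This is Theorem \ref{thm:trap}, and it refutes the conjecture for every $m\ge3$.

\section{ANALYSIS FOR MIXTURES OF TWO BERNOULLIS}\label{sec:two}

Throughout this section
\[
p^*=\pi_1^*B(\cdot|\mu_1^*)+\pi_2^*B(\cdot|\mu_2^*),\qquad \pi_c^*\in(0,1),\quad \mu_c^*\in(0,1)^D,
\]
and $u=\mu_1^*-\mu_2^*$ has no zero entry. Replacing $x_i$ by $1-x_i$ where necessary, we assume $u\succ0$. Following \cite{zpt}, the \emph{positive regions} are $P=\{b:b\succ0\}\cup\{b:b\prec0\}$.

\subsection{The function $Z$}

We start from a formula of \cite{zpt}:
\begin{equation}\label{eq:Z}
Z(\mu)=\pi_1^*\prod_i(1+\pi_2^*\lambda_i)+\pi_2^*\prod_i(1-\pi_1^*\lambda_i),\qquad
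\lambda_i=\frac{u_i(\mu_i-\xm_i)}{S_i}.
\end{equation}
The $i$th factor of the $c$th product equals $\mu_i\mu^*_{ci}/\xm_i+(1-\mu_i)(1-\mu^*_{ci})/(1-\xm_i)$, so it is positive. Put
\[
\rho_i=\log\frac{1+\pi_2^*\lambda_i}{1-\pi_1^*\lambda_i},\qquad R=\sum_i\rho_i .
\]
Then $\rho_i$ is strictly increasing in $\mu_i$ and has the sign of $\mu_i-\xm_i$. Differentiating \eqref{eq:Z} gives
\begin{equation}\label{eq:sign}
\operatorname{sign}\partial_iZ(\mu)=\operatorname{sign}(R-\rho_i).
\end{equation}

\begin{lemma}[\textbf{landscape of $Z$}]\label{lem:land}
(a) The only KKT points of $Z$ other than $\xm$ are the vertices $\zero$ and $\one$, and $Z>1$ at both.

(b) $Z$ takes finitely many values on the fixed points of $f$, and only finitely many fixed points have $Z=1$.
\end{lemma}
\begin{proof}
(a) At a KKT point, $\rho_i>0$ implies $\mu_i>0$, hence $R\ge\rho_i>0$ by \eqref{eq:sign}. Similarly $\rho_j<0$ implies $R<0$. So the two signs cannot both occur. Suppose that all $\rho_j\ge0$ and some $\rho_i>0$. For $j\ne i$ we get $R-\rho_j>0$, so $\mu_j=1$. Then $R-\rho_i>0$ as well, and $\mu=\one$. The other case gives $\mu=\zero$.

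At these vertices all $\lambda_i$ are nonzero and have the same sign. The inequality $\prod_i(1+a_i)>1+\sum_ia_i$, for two or more nonzero $a_i>-1$ of the same sign, gives $Z>1$.

(b) Consider an open face of the cube whose free coordinates form the set $F$. A point of this face is fixed exactly when $\rho_i=R$ for all $i\in F$, and then $(1-|F|)R=\sum_{j\notin F}\rho_j$. If $|F|\ne1$, the face therefore contains at most one fixed point.

If $F=\{i\}$ and the face contains a fixed point, then $\sum_{j\ne i}\rho_j=0$. The two products in \eqref{eq:Z}, taken over $j\ne i$, are then equal, and $Z$ equals their common value on the whole edge. This value is
\[
\prod_{j\ne i}(1+\pi_2^*\lambda_j)^{\pi_1^*}(1-\pi_1^*\lambda_j)^{\pi_2^*}<1,
\]
by the weighted AM--GM inequality, which is strict because $\lambda_j\ne0$ for $j\ne i$.
\end{proof}

Next we look near $\xm$, where $Z=1$. In the coordinates $\mu_i/u_i$, the Jacobian of $f$ at $\xm$ is the matrix $L$ given by
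\begin{equation}\label{eq:L}
(L\xi)_i=(1-\omega_i)\xi_i+\sum_j\omega_j\xi_j,\qquad \omega_j=\frac{\pi_1^*\pi_2^*u_j^2}{S_j}.
\end{equation}
By the law of total variance, $0<\omega_j<1$. The positivity of this Jacobian was observed in \cite[Proposition B.1]{zpt}. We combine it with a contraction outside $P$. Let $\omega=\min_j\omega_j$, $\kappa=1-\omega/2$ and $\osc\xi=\max_i\xi_i-\min_i\xi_i$. Note that $\|\xi\|_\infty\le\osc\xi$ when $\xi\notin P$.

\begin{lemma}[\textbf{two means near $\xm$}]\label{lem:lin}
Let $p_\theta$ be sufficiently close to $B(\cdot|\xm)$, and let $\mu_c,\mu_d$ be sufficiently close to $\xm$. Put $\xi_i=(\mu_{ci}-\mu_{di})/u_i$, and let $\xi'$ be its value after one EM step.
\begin{enumerate}
\item[(a)] If $\xi\succeq0$, then $\xi'\succeq0$ and $\sum_i\xi_i'\ge\sum_i\xi_i$. The same holds for $-\xi$.
\item[(b)] If $\xi\notin P$, then $\osc\xi'\le\kappa\osc\xi$.
\end{enumerate}
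Consequently, if $p_{\theta^t}\to B(\cdot|\xm)$ and $\mu_c^t,\mu_d^t\to\xm$, then $\mu_c^t-\mu_d^t$ lies outside $P$ for all large $t$ and tends to zero geometrically.
\end{lemma}
\begin{proof}
Both means are updated by the same map $f_\theta$. Integrating its Jacobian along the segment between them gives $\xi'=\tilde L\xi$, where we may assume $\|\tilde L-L\|\le\omega/4$ in the $\ell_\infty$ operator norm. The entries of $L$ are at least $\omega$, and its column sums are at least $1+(D-1)\omega$. So $\tilde L$ has positive entries and column sums at least one, which proves (a).

If $\xi\notin P$, then $\min_i\xi_i\le0\le\max_i\xi_i$, and \eqref{eq:L} gives $\osc(L\xi)\le(1-\omega)\osc\xi$. The perturbation adds at most $(\omega/2)\|\xi\|_\infty$, which proves (b).

Finally, by (a), a difference that lies in $P$ at a large time cannot tend to zero. So (b) applies at all large times.
\end{proof}

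\subsection{EM does not collapse}

\begin{theorem}\label{thm:nocollapse}
For any number $m\ge2$ of fitted components, EM does not collapse from any interior initialization.
\end{theorem}
\begin{proof}
Suppose that it does. Weights change by bounded factors at each step, so after relabeling $\eta_t=1-\pi_m^t\to0$. Fix $c<m$ and put $z_t=Z(\mu_c^t)$. By \eqref{eq:approx},
\begin{equation}\label{eq:pseudo}
\mu_c^{t+1}=f(\mu_c^t)+O(\eta_t),\qquad \pi_c^{t+1}/\pi_c^t=z_t+O(\eta_t).
\end{equation}

\emph{Step 1: $z_t$ converges.} Otherwise, by Lemma \ref{lem:land}(b), there is a number $a$ strictly between $\liminf z_t$ and $\limsup z_t$ that is not the value of $Z$ at any fixed point. For infinitely many $t$ we have $z_t\ge a>z_{t+1}$. A limit point $\mu$ along these times satisfies $Z(\mu)\ge a\ge Z(f(\mu))$. By \eqref{eq:be}, $\mu$ is fixed and $Z(\mu)=a$, a contradiction.

So $z_t\to z$. By \eqref{eq:be} again, every limit point of $\mu_c^t$ is fixed by $f$, and therefore $\mu_c^{t+1}-\mu_c^t\to0$. Since $\pi_c^t\to0$, we have $z\le1$.

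\emph{Step 2: $z<1$.} If $z=1$, then $\mu_c^t$ has finitely many limit points by Lemma \ref{lem:land}(b). Its steps tend to zero, so it converges. By Lemmas \ref{lem:kkt} and \ref{lem:land}(a), the limit is $\xm$. Also $\mu_m^t\to\xm$, so $\mu_c^t-\mu_m^t$ decays geometrically by Lemma \ref{lem:lin}. The increments of $\log(\pi_c^t/\pi_m^t)$ are
\[
\log Z_{\theta^t}(\mu_c^t)-\log Z_{\theta^t}(\mu_m^t)=O(\|\mu_c^t-\mu_m^t\|).
\]
They are summable, which contradicts $\pi_c^t\to0$.

\emph{Step 3.} Step 2 applies to every $c<m$, so $\eta_t$ decays geometrically by \eqref{eq:pseudo}. By Lemma \ref{lem:conv}(a), $\mu_c^t$ converges. By Lemma \ref{lem:kkt}, its limit is a KKT point with $Z<1$. This contradicts Lemma \ref{lem:land}(a).
\end{proof}

The properties used in this proof survive small changes of the data distribution. Appendix \ref{app:cor} checks this and obtains the following.

\begin{corollary}\label{cor:sample}
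There is $r>0$, depending only on $p^*$, such that Theorem \ref{thm:nocollapse} holds for every data distribution $q$ with $\|q-p^*\|_\infty\le r$. In particular, with probability at least $1-2^{D+1}e^{-2Nr^2}$ over $N$ independent samples, sample EM does not collapse from any interior initialization.
\end{corollary}

\subsection{Positive regions}

For the rest of this section $m=2$ and $b=\mu_1-\mu_2$. Let $w(x)=\pi_1B(x|\mu_1)/p_\theta(x)$, let $\E_c$ be the expectation under $B(\cdot|\mu_c^*)$, and put
\[
\Gamma=\E_1[w]-\E_2[w].
\]
Since $\mu_1^*\succ\mu_2^*$ and both are in the open cube,
\begin{equation}\label{eq:dom}
\E_1[h]>\E_2[h]\quad\text{for every nondecreasing, nonconstant function }h.
\end{equation}
The next lemma extends the sign argument of Lemma \ref{lem:land}(a) to positive weights, with $\Gamma$ in the role of $R$. The means are allowed to lie on the boundary of the cube.

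\begin{lemma}[\textbf{signs at a limit}]\label{lem:signs}
Let $\theta$ be centered, with finite loss and $\pi_1\in(0,1)$. Suppose that, for $c=1,2$, $\mu_c$ is a KKT point of $Z_\theta$ and $Z_\theta(\mu_c)=1$. Then $b=0$ or $b\in P$.
\end{lemma}
\begin{proof}
Fix a feature $i$ and write $y$ for the other features. Let $A_c(y)$ be their distribution under the fitted component $c$. For $a\in\{0,1\}$ put
\[
\alpha_a=\frac{\pi_1B(a|\mu_{1i})}{B(a|\xm_i)}\in[0,1],\qquad
\beta_a=\frac{\pi_1^*B(a|\mu^*_{1i})}{B(a|\xm_i)}\in(0,1).
\]
These are the fitted and true probabilities of component $1$ given $x_i=a$. Thus $\beta_1>\beta_0$, and $\alpha_1-\alpha_0$ has the sign of $b_i$. For $\alpha$ in the closed interval between $\alpha_0$ and $\alpha_1$, define
\[
\psi_\alpha=\frac{A_1-A_2}{\alpha A_1+(1-\alpha)A_2},\qquad
g(\alpha,\beta)=\beta\,\E_1[\psi_\alpha]+(1-\beta)\,\E_2[\psi_\alpha],\qquad e_a=g(\alpha_a,\beta_a).
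\]
The denominator is positive, because at $\alpha=\alpha_a$ it equals $p_\theta(y|x_i=a)$. We have $e_a=\E[\psi_{\alpha_a}|x_i=a]$, and $p_\theta$ and $p^*$ give $x_i$ the same law. Hence
\[
Z_\theta(\mu_1^{i\to a})=1+(1-\alpha_a)e_a,\qquad Z_\theta(\mu_2^{i\to a})=1-\alpha_ae_a,
\]
and the KKT conditions become
\begin{equation}\label{eq:e}
(1-\alpha_a)e_a\le0\le\alpha_ae_a .
\end{equation}

Suppose first that $b_i>0$ and $b_j<0$ for some $i,j$. Then $\alpha_1>\alpha_0$, so \eqref{eq:e} gives $e_1\ge0\ge e_0$. Since $A_1\ne A_2$ and $\partial_\alpha\psi_\alpha=-\psi_\alpha^2$, the function $g$ is strictly decreasing in $\alpha$. Therefore
\[
g(\alpha_1,\beta_1)\ge0\ge e_0>g(\alpha_1,\beta_0),\qquad
g(\alpha_0,\beta_1)>e_1\ge0\ge g(\alpha_0,\beta_0).
\]
As $\beta_1>\beta_0$, it follows that $\E_1[\psi_{\alpha_a}]>\E_2[\psi_{\alpha_a}]$ for both values of $a$.

On $\{x_i=a\}$ we have $w=\alpha_a+\alpha_a(1-\alpha_a)\psi_{\alpha_a}$. So $W_c(a)=\E_c[w|x_i=a]$ satisfies $W_1(a)\ge W_2(a)$, strictly if $0<\alpha_a<1$. Also $W_2(1)\ge W_2(0)$, because $w$ is nondecreasing in $x_i$. Now
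\[
\Gamma=\sum_aB(a|\mu_{1i}^*)\big(W_1(a)-W_2(a)\big)+u_i\big(W_2(1)-W_2(0)\big).
\]
If some $\alpha_a$ lies in $(0,1)$, the sum is positive. Otherwise $\alpha_1=1$ and $\alpha_0=0$, and the last term equals $u_i$. Thus $\Gamma>0$. Swapping the fitted labels and applying the same argument to feature $j$ gives $\Gamma<0$, a contradiction.

So, up to label swapping, $b\succeq0$. Suppose that $b\ne0$ but $b_i=0$. Then $\alpha_0=\alpha_1=\pi_1$, and \eqref{eq:e} gives $e_0=e_1=0$. Hence $\E_1[\psi_{\pi_1}]=\E_2[\psi_{\pi_1}]$. But $\psi_{\pi_1}$ is nondecreasing and nonconstant, which contradicts \eqref{eq:dom}.
\end{proof}

We treat exact EM and the limiting map $f$ together. Call a parameter \emph{admissible} if it is interior, or if $\pi_1=0$, $\mu_2=\xm$ and $\mu_1\in(0,1)^D$. In the second case \eqref{eq:em} reduces to $\mu_1\mapsto f(\mu_1)$.

\begin{lemma}[\textbf{stability of positive regions}]\label{lem:inv}
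If $\theta$ is admissible and $b\succ0$, then $b'\succ0$. The same holds for $b\prec0$.
\end{lemma}
\begin{proof}
For $\pi_1=0$ this is \cite[Lemma 4.1]{zpt}, and it follows from \eqref{eq:sign}. For interior $\theta$ with $b\succ0$, the function $w$ is increasing, so by \eqref{eq:dom}
\[
\pi_1'\pi_2'b_i'=\operatorname{Cov}(w,x_i)=\sum_c\pi_c^*\operatorname{Cov}_c(w,x_i)+\pi_1^*\pi_2^*u_i\Gamma>0 .
\]
The case $b\prec0$ follows by swapping labels.
\end{proof}

Let $\mathcal E$ be the set of admissible parameters whose orbit never has $b^t\in P$. A centered parameter is determined by $(\pi_1,b)$, through $\mu_1=\xm+(1-\pi_1)b$ and $\mu_2=\xm-\pi_1b$. The next lemma is proved in Appendix \ref{app:stable} by the classical Lyapunov--Perron construction.

\begin{lemma}\label{lem:stable}
For each $\bar\pi\in[0,1)$ there is a real-analytic function on a neighborhood of $(\bar\pi,0)$ such that a centered admissible parameter $(\pi_1,b)$ in this neighborhood lies in $\mathcal E$ if and only if the function vanishes there.
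\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $m=2$ and $D\ge2$.
\begin{enumerate}
\item[(a)] From every interior initialization, EM converges to a point with $\pi_1,\pi_2>0$.
\item[(b)] Fix any initial $\pi_1\in(0,1)$ and $\mu_2\in(0,1)^D$. For every initial $\mu_1\in(0,1)^D$ outside a relatively closed set of Lebesgue measure zero, $b^t\in P$ for all large $t$, and $\lim_tb^t\in P$.
\item[(c)] For every $\mu\in(0,1)^D$ outside a relatively closed set $\mathcal E_0$ of measure zero, $f^t(\mu)$ converges to $\zero$ or to $\one$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Theorem \ref{thm:nocollapse}, some limit point has $\pi_1\in(0,1)$. Apply Lemma \ref{lem:conv}(b).

(b), (c) Every admissible orbit converges, by (a) or by Lemma \ref{lem:conv}(a). For an interior orbit, the limit has $Z_\theta(\mu_c)=1$ because its weights are positive. Lemmas \ref{lem:kkt} and \ref{lem:signs} then show that it has $b=0$ or $b\in P$. For $\pi_1=0$, Lemmas \ref{lem:kkt} and \ref{lem:land}(a) show that $\mu_1^t$ tends to $\xm$, $\zero$ or $\one$, so again $b=0$ or $b\in P$ in the limit.

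If the limit has $b\in P$, the orbit enters $P$, since $P$ is open. If the limit has $b=0$, both means tend to $\xm$, and the orbit never enters $P$, by Lemmas \ref{lem:lin} and \ref{lem:inv}. Thus $\mathcal E$ consists exactly of the parameters with $b^t\to0$.

Fix $(\pi_1,\mu_2)$ as in (b), or equal to $(0,\xm)$, and let $V=\{\mu_1\in(0,1)^D:(\pi_1,\mu_1,\mu_2)\in\mathcal E\}$. This set is relatively closed, because entering $P$ is an open condition. It remains to show that it is null.

The orbit of a point of $V$ converges to some $(\bar\pi,0)$ with $\bar\pi<1$. So its $n$th iterate lies in the neighborhood given by Lemma \ref{lem:stable}, for some $n\ge1$. The $n$th iterate is analytic in $\mu_1$, and by Lemma \ref{lem:inv} it lies in $\mathcal E$ exactly when the initial parameter does. Hence, in a ball around each of its points, $V$ is the zero set of an analytic function.

By the identity theorem, the interior of $V$ is then both open and closed in $(0,1)^D$. It is not the whole cube, since $V$ contains no $\mu_1\succ\mu_2$. So it is empty, and none of these analytic functions vanishes identically. Their zero sets are null, and countably many of them cover $V$.
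\end{proof}

An exceptional set in (b) cannot be avoided, since equal means stay equal. With few features, the limit is the global optimum. The proof is in Appendix \ref{app:cor}; see \cite{wytsma,allman} for earlier work on the likelihood in these dimensions.

\begin{corollary}\label{cor:small}
If $D\in\{2,3\}$, the limit in Theorem \ref{thm:main}(b) satisfies $p_\theta=p^*$.
\end{corollary}

\subsection{EM vs GD}

We now use the initialization of \cite{zpt}, namely $\pi_1=\epsilon$ and $\mu_2=\xm$. At a vertex $v$ we have $Z(v)=p^*(v)/B(v|\xm)$.

\begin{theorem}\label{thm:rate}
There are $\delta,\Delta>0$, depending only on $p^*$, with the following property. Let $\mu_1\in(0,1)^D\setminus\mathcal E_0$ and $v=\lim_tf^t(\mu_1)\in\{\zero,\one\}$. Run EM from $(\epsilon,\mu_1,\xm)$, and let $\tau$ be the first time with $\pi_1^t\ge\delta$. There is $C=C(p^*,\mu_1)$ such that, for all sufficiently small $\epsilon>0$,
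\[
C^{-1}\epsilon\,Z(v)^t\le\pi_1^t\le C\epsilon\,Z(v)^t\quad(t\le\tau),\qquad
\left|\tau-\frac{\log(1/\epsilon)}{\log Z(v)}\right|\le C,
\]
and $\ell(\theta^t)\le\ell_1-\Delta$ for all $t\ge\tau$.
\end{theorem}
\begin{proof}
We treat $v=\one$; the other case is symmetric. By Lemma \ref{lem:land}(a) and \eqref{eq:sign}, $Z(\one)>1$ and $\nabla Z(\one)\succ0$. By continuity and \eqref{eq:approx}, there are $a,r,\delta>0$ such that
\begin{equation}\label{eq:box}
Z_\theta(\mu)\ge1+a,\qquad Z_\theta(\mu^{i\to0})\le(1-a)Z_\theta(\mu)
\end{equation}
for all $i$, all $\mu\in K=[1-r,1]^D$ and all centered $\theta$ with $\pi_1\le\delta$.

Choose $t_0\ge1$ with $f^{t_0}(\mu_1)\succ(1-r)\one$. The first $t_0$ steps depend continuously on $\epsilon\ge0$. So for small $\epsilon$ we have $\mu_1^{t_0}\in K$ and $\tau>t_0$, and $\pi_1^t/\epsilon$ is bounded above and away from zero for $t\le t_0$.

By \eqref{eq:odds}, \eqref{eq:box} and induction, for $t_0\le t<\tau$ we have
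\[
\mu_1^t\in K,\qquad \|\one-\mu_1^t\|_\infty\le(1-a)^{t-t_0},\qquad \pi_1^{t+1}\ge(1+a)\pi_1^t .
\]
Hence $\tau<\infty$ and $\sum_{t_0\le t<\tau}\pi_1^t\le\delta(1+a)/a$. By \eqref{eq:approx},
\[
\log(\pi_1^{t+1}/\pi_1^t)=\log Z(\one)+O\big((1-a)^{t-t_0}+\pi_1^t\big).
\]
The sum of the errors is bounded independently of $\epsilon$, which proves the bounds on $\pi_1^t$. The bound on $\tau$ follows from $\pi_1^{\tau-1}<\delta\le\pi_1^\tau$.

Finally, expand the loss of a centered parameter to first order in $\pi_1$. Since $\mu_2-\xm=O(\pi_1)$ and $\nabla Z(\xm)=0$,
\[
\ell(\theta)=\ell_1-\pi_1\big(Z(\mu_1)-1\big)+O(\pi_1^2)
\]
uniformly in $\mu_1$. If $\delta$ was chosen small enough, then $\ell(\theta^{\tau-1})\le\ell_1-a\pi_1^{\tau-1}/2$ and $\pi_1^{\tau-1}\ge\delta/(2\max Z)$. The last claim follows because the loss does not increase.
\end{proof}

The first part of the next proposition is a version of \cite[Proposition 4.1]{zpt}. The second shows how large the trapping region of GD can be.

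\begin{proposition}\label{prop:gd}
If $Z(\mu_1)<1$, $0<\alpha<\min_iS_i$ and $\epsilon$ is small enough, then GD started at $(\epsilon,\mu_1,\xm)$ has $\pi_1^t=0$ for all $t\ge1$. If $\xm=\frac12\one$ and $\mu_1$ is uniform on the cube, then
\[
\Pr\big(Z(\mu_1)<1\big)\ge1-\sum_{c=1}^2\exp\big(-\|\mu_c^*-\xm\|_2^2/6\big).
\]
\end{proposition}
\begin{proof}
The first step of \eqref{eq:gd} sets $\pi_1=0$ and moves the means by $O(\epsilon)$. While $\pi_1=0$, the mean $\mu_1$ is fixed, and $\mu_{2i}$ moves toward $\xm_i$ by the fraction $\alpha/(\mu_{2i}(1-\mu_{2i}))<1$ of their distance. So $Z_\theta(\mu_1)-Z_\theta(\mu_2)=Z(\mu_1)-1+O(\epsilon)$ stays negative.

If $\xm=\frac12\one$, the factors in \eqref{eq:Z} are $1+(2\mu^*_{ci}-1)U_i$, with $U_i$ independent and uniform on $[-1,1]$. For $|s|\le1$ we have $(\sqrt{1+s}+\sqrt{1-s})/2\le1-s^2/8$. So the square root of each factor has mean at most $1-(\mu^*_{ci}-\frac12)^2/6$. Apply Markov's inequality to $\sqrt Z$, using the subadditivity of the square root.
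\end{proof}

\section{ONE-CLUSTER REGIONS THAT TRAP EM}\label{sec:three}

With three true components, Lemma \ref{lem:land}(a) can fail. We place one true component very close to the overall mean. At a typical point of the cube, the other components contribute exponentially little to $Z$. The central component then steers $\mu$ to a vertex at which $Z$ is still below one.

Fix $m\ge3$, put $D=(m-1)n$, and take $n$ so large that
\begin{equation}\label{eq:n}
21D\,(0.95)^n\le1 .
\end{equation}
Split the features into blocks $H_1,\dots,H_{m-1}$ of size $n$, and set $H_m=H_1$. Let $\pi_c^*=1/m$ and $\mu^*_{ci}=(1+y_{ci})/20$, where $y_{mi}=1/D$ for all $i$ and, for $c<m$,
\[
y_{ci}=\begin{cases}19/20-1/D,& i\in H_c,\\ -19/20,& i\in H_{c+1},\\ 0,&\text{otherwise.}\end{cases}
\]
All true means lie in $[1/400,1/10]^D$, and any two of them differ by at least $19/400$ in at least $n$ features. Since $\sum_cy_{ci}=0$, we have $\xm=\frac1{20}\one$.

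\begin{theorem}\label{thm:trap}
For this mixture there is $\epsilon_0>0$ with the following property. Start EM with $m$ positive weights satisfying $1-\pi_m\le\epsilon_0$, with $\|\mu_m-\xm\|_\infty\le\epsilon_0$, and with $\mu_1,\dots,\mu_{m-1}$ uniform on the cube. With probability at least $1-(m-1)^2e^{-n/2000}$,
\[
1-\pi_m^t\le(0.97)^t\epsilon_0\quad\text{for all }t,
\]
and EM converges to a one-cluster point with loss $\ell_1\ge\ell^*+D/(25m)-\log m$.
\end{theorem}
\begin{proof}
Put $s_i=(20\mu_i-1)/19\in[-1/19,1]$. The computation that gives \eqref{eq:Z} now gives
\[
Z=\frac1m\sum_{c=1}^mT_c,\qquad T_c=\prod_i(1+y_{ci}s_i).
\]
For $c<m$ and $i\in H_{c+1}$, the $i$th factor of $T_c$ is $21/20-\mu_i$. Define
\[
G=\Big\{\mu\in[0,1]^D:\ \sum_{i\in H_c}\log(21/20-\mu_i)\le-\tfrac34n\ \text{ for every block }H_c\Big\}.
\]
This set is compact, and increasing any coordinate of a point of $G$ keeps it in $G$.

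\emph{A random point lies in $G$.} For uniform $\mu_i$, the variable $\log(21/20-\mu_i)$ ranges over an interval of length $\log21$. Its mean is $\frac{21}{20}\log\frac{21}{20}+\frac1{20}\log20-1<-0.7989$. By Hoeffding's inequality, a given block violates its constraint with probability at most
\[
\exp\big(-2n(0.0489)^2/(\log21)^2\big)\le e^{-n/2000}.
\]
A union bound shows that $\mu_1,\dots,\mu_{m-1}$ all lie in $G$ with the stated probability.

\emph{On $G$ we have $Z<0.96$ and $\nabla Z\succ0$.} For $c<m$, $T_c\le(2e^{-3/4})^n\le(0.95)^n$. Also $T_m\le(1+1/D)^D\le e$. Hence $Z\le e/3+(0.95)^n<0.96$.

Next, $\partial T_m/\partial s_i\ge D^{-1}(1-\frac1{19D})^{D}\ge\frac{18}{19D}$. The only term that decreases in $s_i$ is the $T_c$ with $i\in H_{c+1}$. Its $i$th factor is at least $1/20$, so $\partial T_c/\partial s_i\ge-19T_c$. By \eqref{eq:n},
\[
m\frac{\partial Z}{\partial s_i}\ge\frac{18}{19D}-\frac{19}{21D}>0 .
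\]

\emph{Exact EM stays in $G$.} By compactness, there is $\epsilon_0>0$ such that $Z_\theta\le0.97$ and $\nabla Z_\theta\succ0$ on $G$ whenever $1-\pi_m\le\epsilon_0$ and $\|\mu_m-\xm\|_\infty\le\epsilon_0$. Suppose that these two conditions hold and $\mu_1,\dots,\mu_{m-1}\in G$. One EM step multiplies each of $\pi_1,\dots,\pi_{m-1}$ by at most $0.97$. It does not decrease any coordinate of their means, which therefore remain in $G$. The new parameter is centered, so $\|\mu_m'-\xm\|_\infty\le1-\pi_m'\le\epsilon_0$. Induction gives the bound on the weights. The first $m-1$ means converge by monotonicity, and $\mu_m^t\to\xm$.

\emph{The loss.} Let $\mathsf c$ be the true component label. The entropy of $x$ is at most $\log m$ plus the sum of the conditional entropies of the $x_i$ given $\mathsf c$. So $\ell_1-\ell^*\ge\sum_iI(x_i;\mathsf c)-\log m$. Each mutual information is at least $\frac1m\KL(\frac1{400}\|\frac1{20})>\frac1{25m}$.
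\end{proof}

\paragraph{Four features} Collapse with positive probability already occurs for $m=3$ and $D=4$. Take the means $(1,1,0,0)$, $(0,0,1,1)$ and $(1,1,1,1)$, with weights $0.48$, $0.48$ and $0.04$. Then $Z(\one)=0.04/0.52^4<0.55$, and $Z$ vanishes at the four adjacent vertices, so $\nabla Z(\one)\succ0$. Both inequalities persist when the true means are moved slightly into the open cube. The induction above then applies with a small box $G=[1-r,1]^4$.

\section{CONCLUSIONS}\label{sec:end}

The conjecture of \cite{zpt} is true for two components and false for every larger number. With two true components, EM never collapses, and from almost every initial mean it leaves a one-cluster region at an explicit exponential rate. This holds even when GD is trapped from nearly all initial means. With three or more, EM itself can be trapped with overwhelming probability.

We have not shown that the limit in Theorem \ref{thm:main}(b) is the global optimum when $D\ge4$. The theorem reduces this question to showing that the truth is the only point satisfying the hypotheses of Lemma \ref{lem:signs} with $b\succ0$. We have also not tracked how the constants in Corollary \ref{cor:sample} and Theorem \ref{thm:rate}, or $\epsilon_0$ in Theorem \ref{thm:trap}, depend on $D$.

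\appendix

\section{Proof of Lemma \ref{lem:conv}}\label{app:loj}

The {\L}ojasiewicz inequality \cite{loj} states that if $H$ is real-analytic near $y^*$, then there are $\nu\in(0,1)$ and $C$ such that $|H(y)-H(y^*)|^\nu\le C\|\nabla H(y)\|$ near $y^*$. It has the following standard consequence \cite{ama,abs}.

\begin{lemma}\label{lem:loj}
Let $y^*$ be a limit point of $(y_t)$, let $H$ be analytic near $y^*$, and let $H(y_t)$ be nonincreasing. Suppose that, for some $c>0$ and whenever $y_t$ is near $y^*$,
\begin{equation}\label{eq:loj}
H(y_t)-H(y_{t+1})\ge c\|y_{t+1}-y_t\|^2,\qquad \|y_{t+1}-y_t\|\ge c\|\nabla H(y_t)\|.
\end{equation}
Then $y_t\to y^*$.
\end{lemma}
\begin{proof}
The numbers $h_t=H(y_t)-H(y^*)$ decrease to zero. For $y_t$ near $y^*$ with $h_t>0$, concavity, \eqref{eq:loj} and the {\L}ojasiewicz inequality give
\[
h_t^{1-\nu}-h_{t+1}^{1-\nu}\ge(1-\nu)h_t^{-\nu}(h_t-h_{t+1})\ge c'\|y_{t+1}-y_t\|.
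\]
If $h_t=0$, then $y_{t+1}=y_t$. So the length travelled from time $t$ until the first exit from a small ball around $y^*$ is at most $h_t^{1-\nu}/c'$. If $t$ is large and $y_t$ is close to $y^*$, there is no exit. This holds for every small ball.
\end{proof}

To handle the boundary of the cube, write each coordinate as $s=\sin^2\phi$, with the angle $\phi$ in the first quadrant. For two coordinates $s,s'$ with angles $\phi,\phi'$,
\begin{equation}\label{eq:angle1}
\KL(s'\|s)\ge2-2\cos(\phi-\phi')\ge\tfrac12(\phi-\phi')^2,\qquad |\phi-\phi'|\le2|s-s'|^{1/2}.
\end{equation}
The first bound compares the divergence with the squared Hellinger distance. The second follows from $|s-s'|=\sin(\phi+\phi')|\sin(\phi-\phi')|\ge\sin^2(\phi-\phi')$.

Moreover, suppose that $s'=s+s(1-s)g$ with $|g|\le C$. Every $r$ between $s$ and $s'$ satisfies $r(1-r)\le(1+C)^2s(1-s)$. Since $ds/d\phi=2\sqrt{s(1-s)}$, we obtain
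\begin{equation}\label{eq:angle2}
|g|\,\frac{ds}{d\phi}\le4(1+C)\,|\phi'-\phi| .
\end{equation}

\paragraph{Part (a)} We absorb the errors into an auxiliary variable, a familiar device for inexact descent methods. Let $\phi_t$ and $\tilde\phi_t$ be the angle vectors of $\mu^t$ and $f(\mu^t)$. Put $\sigma_t=\gamma^t$, $y_t=(\phi_t,\sigma_t)$ and
\[
H(\phi,\sigma)=-\log Z(\sin^2\phi)+K\sigma^2 .
\]
By \eqref{eq:angle1}, $\|\phi_{t+1}-\tilde\phi_t\|=O(\sigma_t)$. By \eqref{eq:be}, \eqref{eq:angle1} and the Lipschitz continuity of $\log Z$,
\[
\log\frac{Z(\mu^{t+1})}{Z(\mu^t)}\ge\tfrac12\|\tilde\phi_t-\phi_t\|^2-O(\sigma_t^2)\ge\tfrac14\|\phi_{t+1}-\phi_t\|^2-C'\sigma_t^2 .
\]
If $K(1-\gamma^2)\ge C'+1$, the first condition in \eqref{eq:loj} holds for all $t$. By \eqref{eq:angle2} with $g=\partial_i\log Z$,
\[
\|\nabla H(y_t)\|=O(\|\tilde\phi_t-\phi_t\|+\sigma_t)=O(\|y_{t+1}-y_t\|),
\]
where we used $\sigma_t-\sigma_{t+1}=(1-\gamma)\sigma_t$. The sequence is bounded, so Lemma \ref{lem:loj} applies.

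\paragraph{Part (b)} Let $H$ be $\ell$ as a function of the angles of $\pi_1$ and of all $\mu_{ci}$. It is analytic near the given limit point, because $p_\theta$ is positive there. Near that point both updated weights are bounded below. So \eqref{eq:descent} and \eqref{eq:angle1} give the first condition in \eqref{eq:loj}.

Every coordinate is updated by a rule $s'=s+s(1-s)g$ with $g$ bounded. For $\pi_1$, we have $g=Z_\theta(\mu_1)-Z_\theta(\mu_2)=-\partial\ell/\partial\pi_1$. For $\mu_{ci}$, we have $g=\partial_i\log Z_\theta(\mu_c)$ and $\partial\ell/\partial\mu_{ci}=-\pi_c'g$. So \eqref{eq:angle2} gives the second condition. \qed

\section{Proof of Lemma \ref{lem:stable}}\label{app:stable}

Use the coordinates $\pi=\pi_1$ and $\xi_i=b_i/u_i$ on centered parameters. The EM map is rational, and it is holomorphic in a complex neighborhood of $(\bar\pi,0)$. We have
\[
\pi'-\pi=\pi(1-\pi)\big(Z_\theta(\mu_1)-Z_\theta(\mu_2)\big),\qquad b'=f_\theta(\mu_1)-f_\theta(\mu_2).
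\]
Since $Z_\theta=Z$ when $\xi=0$, and $\nabla Z(\xm)=0$, the map has the form
\begin{equation}\label{eq:normal}
\pi'=\pi+Q(\pi,\xi),\qquad \xi'=L\xi+N(\pi,\xi),\qquad Q,N=O(\|\xi\|^2).
\end{equation}

By \eqref{eq:L}, $L$ is similar to the symmetric matrix $\operatorname{diag}(1-\omega_i)+(\sqrt{\omega_i\omega_j})_{ij}$. By interlacing, $D-1$ of its eigenvalues lie in $(0,1-\omega]$. The trace is $D$, so the remaining eigenvalue $\Lambda$ exceeds one. Let $\Pi_-$ and $\Pi_+$ be the corresponding spectral projections. The second has rank one.

Consider complex sequences $(d_t,\xi_t)_{t\ge0}$ with the norm $\sup_t\kappa^{-t}(|d_t|+\|\xi_t\|)$. Given $\pi$ near $\bar\pi$ and $\zeta$ in the range of $\Pi_-$, put $\pi_t=\pi+\sum_{k<t}d_k$ and $N_t=N(\pi_t,\xi_t)$. Consider the equations
\begin{equation}\label{eq:lp}
d_t=Q(\pi_t,\xi_t),\qquad
\xi_t=L^t\zeta+\sum_{k<t}L^{t-1-k}\Pi_-N_k-\sum_{k\ge t}\Lambda^{t-1-k}\Pi_+N_k .
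\end{equation}
Since $1-\omega<\kappa<1<\Lambda$, the two sums define bounded operators in this norm. By \eqref{eq:normal}, the right-hand side of \eqref{eq:lp} has Lipschitz constant $O(r)$ on the ball of radius $r$. Fix a small $r$. For $(\pi,\zeta)$ in a small complex neighborhood of $(\bar\pi,0)$, the right-hand side is then a uniform contraction of this ball.

Its unique fixed point is a uniform limit of iterates that are holomorphic in $(\pi,\zeta)$ and real for real $(\pi,\zeta)$. Hence $\xi_0=\zeta+h(\pi,\zeta)$, where $h$ is real-analytic and takes values in the range of $\Pi_+$. We claim that, near $(\bar\pi,0)$, a centered admissible parameter lies in $\mathcal E$ if and only if
\begin{equation}\label{eq:graph}
\Pi_+\xi=h(\pi,\Pi_-\xi).
\end{equation}

Any solution of \eqref{eq:lp} is an orbit of \eqref{eq:normal}. So if \eqref{eq:graph} holds, then $b^t\to0$. By Lemmas \ref{lem:lin} and \ref{lem:inv}, the orbit never enters $P$.

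Conversely, take a parameter in $\mathcal E$ close to $(\bar\pi,0)$. By Lemma \ref{lem:lin}(b), \eqref{eq:normal} and induction, its orbit stays near $(\bar\pi,0)$, with
\[
\|\xi_t\|_\infty\le\osc\xi_t\le\kappa^t\osc\xi_0,\qquad |\pi_{t+1}-\pi_t|=O(\kappa^{2t}\|\xi_0\|^2).
\]
So the sequence $(\pi_{t+1}-\pi_t,\xi_t)$ lies in the ball. Solving \eqref{eq:normal} forward for $\Pi_-\xi_t$, and backward from infinity for $\Pi_+\xi_t$, shows that it satisfies \eqref{eq:lp} with $\zeta=\Pi_-\xi_0$. Uniqueness gives \eqref{eq:graph}. \qed

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary \ref{cor:sample}}

Let $\xm_q$, $Z_q$ and $f_q$ be defined from $q$, which has full support when it is near $p^*$. Apart from Section \ref{sec:bg}, the proof of Theorem \ref{thm:nocollapse} uses three facts: Lemma \ref{lem:lin}, Lemma \ref{lem:land}(b), and the inequality $Z>1$ at all KKT points other than $\xm$. We check each one for $q$ near $p^*$.

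The proof of Lemma \ref{lem:lin} only needs the Jacobian of $f_q$ at $\xm_q$ to be within $\omega/8$ of $L$. This holds by continuity.

For Lemma \ref{lem:land}(b), take a closed face with free coordinates $F$, where $|F|\ge2$. For $p^*$, the equations $\partial_iZ=0$, $i\in F$, have at most one solution on this face. At that solution all $\lambda_i$ with $i\in F$ are equal. By \eqref{eq:Z}, the Hessian in these variables is a positive multiple of $\one\one^T-I$, which is nonsingular. By compactness and the implicit function theorem, the equations for $Z_q$ also have at most one solution on the face. On an edge, $Z_q$ is affine, so it is constant if the open edge contains a fixed point. It is not identically one on any edge, because $Z$ is not. This proves Lemma \ref{lem:land}(b) for $q$.

The KKT conditions are closed, so for $q$ near $p^*$ every KKT point of $Z_q$ is near $\xm$, $\zero$ or $\one$. In the last two cases $Z_q>1$. In the first it is an interior critical point, and it equals $\xm_q$ by the uniqueness just shown.

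The probability bound follows from Hoeffding's inequality for each of the $2^D$ empirical frequencies. \qed

\subsection{Proof of Corollary \ref{cor:small}}

The limit satisfies the hypotheses of Lemma \ref{lem:signs}, and we may assume $\mu_1\succ\xm\succ\mu_2$. Write $p=p_\theta$.

Let $D=2$. The marginals of $p$ and $p^*$ agree, so $p^*(x)-p(x)=s(-1)^{x_1+x_2}$ for some $s$. In the notation of Lemma \ref{lem:signs}, $\psi_{\alpha_a}$ is strictly increasing and has mean zero under $p(\cdot|x_i=a)$. So $e_1$ has the sign of $s$, and $e_0$ has the opposite sign. Since $\alpha_1>0$, \eqref{eq:e} gives $s\ge0$. If $s>0$, it forces $\alpha_1=1$ and $\alpha_0=0$ for both features. Then $\mu_1=\one$, $\mu_2=\zero$ and the loss is infinite. Hence $s=0$.

Let $D=3$. For each $i$, the functions $B(\cdot|\mu_{1i})$ and $B(\cdot|\mu_{2i})$ form a basis of the functions on $\{0,1\}$. Each of their eight tensor products differs from a fitted component in at most one factor. So the derivatives of $p$ with respect to the seven parameters span all functions with sum zero. Choose a direction $\dot\theta$ with
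\[
\dot p=p\,\big(\log(p^*/p)-k\big),\qquad k=\sum_xp\log(p^*/p).
\]

We check that this direction is feasible. The $2\times2$ slice $\{x_i=a\}$ of $p$ has determinant
\[
\pi_1\pi_2B(a|\mu_{1i})B(a|\mu_{2i})\prod_{j\ne i}b_j .
\]
The same formula shows that every slice of $p^*$ has positive determinant. If $\mu_{1i}=1$, the slice $\{x_i=0\}$ of $p$ has determinant zero. The derivative of this determinant along $\dot p$ is a positive multiple of the log odds ratio of the same slice of $p^*$, so it is positive. By the displayed formula, it is also a positive multiple of $-\dot\mu_{1i}$. Hence $\dot\mu_{1i}<0$. In the same way, $\mu_{2i}=0$ implies $\dot\mu_{2i}>0$. No other constraint can be active.

The KKT conditions therefore give
\[
0\le\dot\ell=-\sum_x(p^*-p)\log(p^*/p),
\]
which forces $p=p^*$. \qed

\end{document}
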